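# What a Projected Acceptance Test Can Save: Sharp Limits on Random Projection in Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

ECPv2 accelerates Lipschitz global optimization by applying its acceptance test to a random projection of each candidate, of dimension $d'=O(\log n)$ for $n$ evaluations. We study how far any method of this kind can improve on Pure Random Search (PRS). The test may be arbitrary, may know the objective, and may screen $N\gg n$ candidates. On the $d$-dimensional cube with $N=\mathrm{poly}(d)$, its advantage vanishes on **every** objective unless $d'=\Omega(d/\log^3 d)$, which is tight up to a factor $\log^2d$. A lower bound polynomial in $d$ holds on every isotropic convex body. On the ball we find the exact trade-off. If $d'=\rho^2d$ and $N=n^K=e^{o(d)}$, then $n$ evaluations are worth at most $n^{(\sqrt{1-\rho^2}+\rho\sqrt{K-1})^2+o(1)}$ random samples for $\rho^2\le1-1/K$, and affine objectives attain this exponent. The main tool is a hypercontractive inequality for random affine sections of the ball, with the sharp Gaussian exponent.

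## Introduction

When evaluations are expensive, an optimizer can draw many cheap candidates and evaluate only those that pass a test. LIPO (Malherbe and Vayatis 2017) and ECP (Fourati et al. 2025) work this way. With a perfect test, $n$ evaluations chosen among $N$ uniform candidates are as good as $N$ random samples. With a useless test, they are as good as $n$.

ECPv2 (Fourati, Alouini, and Aggarwal 2025) makes the test cheaper by replacing each candidate $x\in\mathbb R^d$ with $\mathbf Px\in\mathbb R^{d'}$, for one Gaussian matrix $\mathbf P$. The choice $d'=O(\log n)$ comes from the Johnson–Lindenstrauss lemma, and the regret bound follows from a comparison with PRS. That analysis concerns the risk of rejecting good candidates. It leaves open whether the projected test can still favor them over bad ones.

We show that in high dimension it cannot, however the test is designed. We then determine the projection dimension that a given speed-up requires.

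### Contributions

1. **The exact trade-off on the ball.** We find the largest possible speed-up over PRS as a function of $d'/d$, $n$ and $N$, including the leading constant of its logarithm (Theorem 1).
2. **A nearly linear lower bound on the cube.** With polynomially many candidates, no projected test helps on any objective until $d'$ is within logarithmic factors of $d$ (Theorem 2 and Proposition 2). The advantage of ECPv2 itself is $O(\log^2(nd)/\sqrt d)$ (Corollary 1).
3. **A lower bound on all isotropic convex bodies.** No projected test helps when $d'$ and $\ln N$ are at most $d^c$, for a universal $c>0$ (Theorem 3).

## Related Work

The lower bounds previously used for this family of algorithms concern worst-case objectives. Bull (2011) gives the minimax rate, and Malherbe and Vayatis (2017) exhibit a function on which LIPO has the rate of PRS. Such bounds allow large gains on other functions, and Malherbe and Vayatis prove such gains for LIPO. Our bounds hold for each objective separately. They also differ from lower bounds for preserving distances (Larsen and Nelson 2017), which are only logarithmic in $n$ at constant distortion.

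The closest mathematical work is by Klartag and Regev (2011). They show that a random *central* section of the sphere nearly preserves the measure of any set that is not too small. We borrow their scheme of removing one dimension at a time and bounding spherical harmonics by the method of Kahn, Kalai, and Linial (1988). Our sections pass through a *random point*. The degree-one harmonic, which averages to zero on central sections, then dominates, and we track its constant exactly. The resulting exponent is that of Gaussian hypercontractivity (Nelson 1973). At the opposite extreme of dimension, Grupel (2018) shows that random lines can sample subsets of convex bodies very poorly.

Typical low-dimensional marginals are nearly Gaussian. This holds weakly for broad classes of measures (Diaconis and Freedman 1984), and pointwise for log-concave measures (Eldan and Klartag 2008). We need control of rare events for the uniform measure on an arbitrary level set, which need not be log-concave. Theorem 3 derives this from the Eldan–Klartag theorem.

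## Global Optimization Through a Projection

Let $\mathcal X\subset\mathbb R^d$ be a convex body with uniform probability measure $\mu$. Fix a continuous objective $f$, and then draw a $d'\times d$ matrix $\mathbf P$ with independent standard Gaussian entries. Candidates $X_1,X_2,\dots$ are independent samples from $\mu$, independent of $\mathbf P$.

**Definition 1 (Projected optimizer).** A projected optimizer examines the candidates in order. Its decision to evaluate $X_s$ may depend on $f$, $\mathbf P$, private randomness, all earlier candidates, and $\mathbf PX_s$. It stops after $n$ evaluations or $N\ge n$ candidates, whichever comes first.

ECPv2 accepts $x$ when
$$\min_{i\in\mathcal I_t^m}\big(f(x_i)+\tilde\varepsilon_t\|\mathbf Px-\mathbf Px_i\|\big)\ge\max_{j\le t}f(x_j).$$
Once capped at $N$ candidates, it is a projected optimizer for any memory set $\mathcal I_t^m$ and any slope schedule $\tilde\varepsilon_t$.

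The regret $\mathcal R_f(n)$ is $\max f$ minus the best evaluated value. The optimizer *hits* a set $A$ if it evaluates a point of $A$. Thus $\mathcal R_f(n)\le r$ exactly when it hits $\{f\ge\max f-r\}$. PRS hits a set of measure $p$ with probability $1-(1-p)^n$. We define the *advantage* on $f$ as
$$\mathrm{Adv}(f)=\sup_{r\ge0}\Big[\Pr\big(\mathcal R_f(n)\le r\big)-\Pr\big(\mathcal R_{\mathrm{PRS},f}(n)\le r\big)\Big].$$

Throughout, $c,C>0$ denote universal constants that may change between occurrences, and all sets and functions are Borel. The following lemma, proved in Appendix D, removes adaptivity.

**Lemma 1.** Let $\mu(A)=p$, $X\sim\mu$, and $M=\Pr(X\in A\mid\mathbf P,\mathbf PX)$. For every projected optimizer and every $u\in[0,1]$,
$$\Pr(\text{hit }A)\le1-(1-u)^n+N\,\mathbb E(M-u)_+.\tag{1}$$
In particular, for every $\epsilon\ge0$,
$$\Pr(\text{hit }A)\le1-(1-p)^n+\epsilon+N\,\mathbb E\big(M-(1+\epsilon)p\big)_+.\tag{2}$$

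## The Exact Trade-off on the Ball

The variable $M$ is the relative volume of $A$ in a random section of codimension $d'$ through a random point. On the unit ball $B^d$ we bound its moments as follows (Appendix A).

**Proposition 1 (Hypercontractivity of random sections).** Let $L\ge10$ be an integer, $d'<d$, and $w=\sqrt{L/(d-d')}$. Let $q\ge1$ satisfy $qw\le c$. Suppose $h:B^d\to[e^{-L},1]$ has mean $p$, and put $M=\mathbb E[h(X)\mid\mathbf P,\mathbf PX]$. There is an event $G$ with $\Pr(G^c)\le e^{-L}$ such that
$$\|M\mathbf 1_G\|_q\le e^{Cd'q^2w^3}\,p^{1/(1+(q-1)d'/d)}.$$

Write $\rho^2=d'/d$, $\alpha=\ln n$ and $b=\ln(N/n)$, and define
$$\Gamma=\begin{cases}\big(\sqrt{(1-\rho^2)\alpha}+\rho\sqrt b\big)^2-\alpha,&\rho^2\le b/\ln N,\\ b,&\text{otherwise.}\end{cases}$$
The two expressions agree at the boundary, and $0\le\Gamma\le b$.

**Theorem 1 (Optimal speed-up).** Let $\mathcal X=B^d$, and fix $K>1$ and $\eta\in(0,1)$. Consider a sequence of parameters with
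$$N\le n^K,\qquad\ln N=o(d),\qquad b=o(d'),\qquad\Gamma\to\infty.$$

1. Uniformly over projected optimizers and over sets $A$ with $\mu(A)\le e^{-(1+\eta)\Gamma}/n$, the probability of hitting $A$ tends to $0$.
2. Suppose also that $n\ge2d+2$. There is a projected optimizer, not depending on $f$, with the following property. For every non-constant affine $f$, it hits the superlevel set of measure $e^{-(1-\eta)\Gamma}/n$ with probability tending to $1$.

The proof is in Appendix B.

**Discussion.** At best, $n$ evaluations are worth $ne^{(1+o(1))\Gamma}$ random samples, and affine objectives are asymptotically the most favorable. For $N=n^K$ and fixed $\rho$, this gives the exponent in the abstract. The projection costs nothing in the exponent exactly when $d'/d\ge1-1/K$. An optimizer may ignore rows of $\mathbf P$, so letting $\rho\to0$ shows that every $d'=o(d)$ gives a speed-up of at most $n^{o(1)}$.

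## Lower Bounds on the Cube and on Convex Bodies

Sections of a cube have no rotational symmetry. We reduce to Proposition 1 by approximating the cube with a mixture of balls in coordinate subspaces (Appendix C).

**Theorem 2 (Cube).** On $\mathcal X=[-1,1]^d$ with $d\ge2$, every projected optimizer satisfies, for every $f$,
$$\mathrm{Adv}(f)\le C\sqrt{\frac{(d'+\ln(Nd))\ln^3(Nd)}{d}}.$$

**Corollary 1 (ECPv2).** Run ECPv2 on the cube, with no cap on candidates. Use its default patience and projection parameters, which give $d'=\lceil54\ln(5n)\rceil$. Allow any memory size, any initial slope, and any growth factor at least $1+1/(nd)$. Then, for every $f$,
$$\mathrm{Adv}(f)\le C\ln^2(nd)/\sqrt d.$$

Slightly above the dimension in Theorem 2, a projected test can do as well as evaluating every candidate.

**Proposition 2 (Near-tightness).** Let $f(x)=\sum_ix_i$ on the cube. Fix $\lambda>1$, and suppose that $N=\lambda n$, $n/d\to\infty$, $\ln n=o(d)$, and $d'\ln n/d\to\infty$. Some projected optimizer hits the superlevel set of measure $y/N$ with probability tending to $1-e^{-y}$, for every fixed $y>0$. For PRS the limit is $1-e^{-y/\lambda}$.

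Call $\mathcal X$ *isotropic* if the covariance of $\mu$ is a multiple of the identity. The next result is proved in Appendix D.

**Theorem 3 (Convex bodies).** There are universal $c,C>0$ with the following property. If $\mathcal X$ is isotropic, $d'\le d^c$ and $\ln N\le d^c$, then every projected optimizer has $\mathrm{Adv}(f)\le Cd^{-c}$ for every $f$.

**Discussion.** These bounds use the independence of $\mathbf P$ from $f$. A learned projection can escape them, since one well-chosen row suffices for an affine objective. They are also high-dimensional statements with unoptimized constants. They give no numerical prediction for the ECPv2 benchmarks, where $d\le1000$ and the projection is either skipped or keeps a sizeable fraction of the dimensions.

## Conclusion

Logarithmically many random coordinates preserve distances up to a constant factor, but selecting good candidates on a ball or cube takes nearly linearly many. No change to the slope schedule, the memory rule or the form of the test avoids this. Two questions remain open: the exact trade-off on the cube, and whether a nearly linear lower bound holds on every isotropic convex body.

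## Appendix A: Moment Bounds for Random Sections

We use the following consequence of hypercontractivity of the Poisson semigroup. All norms refer to probability measures.

**Lemma 2 (Beckner 1992).** If $F$ is a polynomial of degree at most $\ell$ on a Euclidean sphere and $r\ge2$, then $\|F\|_r\le(r-1)^{\ell/2}\|F\|_2$.

We first treat a projection with one row.

**Lemma 3.** Let $L\ge10$ be an integer, $w=\sqrt{L/D}$, $q\ge1$ and $qw\le c$. Let $h:B^D\to[0,1]$ have mean $p\ge e^{-L}$. Take independent uniform points $X\in B^D$ and $\theta\in S^{D-1}$, and put $t=\langle\theta,X\rangle$ and $M=\mathbb E[h(X)\mid\theta,t]$. There is an event $G$, determined by $(\theta,t)$, such that
$$\Pr(G^c)\le e^Lw^{2L-6},\qquad\mathbb E[M^q\mathbf 1_G]\le e^{Cq^3w^3}p^{q/(1+(q-1)/D)}.$$

*Proof.* Write $p=e^{-a}$, $g=h/p$ and $Y=M/p$. Then $0\le g\le e^a\le e^L$ and $\mathbb Eg=1$.

**Harmonic expansion.** The first $D$ coordinates of a uniform point of $S^{D+1}$ are uniform on $B^D$. Regard $g$ as a function on $S^{D+1}$ and expand it in spherical harmonics, $g=1+\sum_{\ell\ge1}g_\ell$. Each $g_\ell$ is invariant under orthogonal maps of the last two coordinates. It is therefore a polynomial of degree at most $\ell$ on $B^D$, orthogonal to all polynomials of degree less than $\ell$.

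Conditioning on $\langle\theta,X\rangle$ projects onto the zonal harmonics with pole $(\theta,0,0)$. Hence
$$Y=1+\sum_{\ell\ge1}Y_\ell,\qquad Y_\ell=N_\ell^{-1/2}g_\ell(\theta)\,c_\ell(t).$$
Here $c_\ell$ is the zonal harmonic of unit norm, and $N_\ell=\frac{D+2\ell}{D}\binom{D+\ell-1}{\ell}$ is the dimension of the space of degree-$\ell$ harmonics. The variables $\theta$ and $t$ are independent, so the $Y_\ell$ are centered and orthogonal.

The polynomial $\langle x,\nabla g_\ell\rangle-\ell g_\ell$ has degree less than $\ell$. The divergence theorem applied to $x\,g_\ell^2$ thus gives $D\,\mathbb E g_\ell(\theta)^2=(D+2\ell)\|g_\ell\|_2^2$. We recover the classical singular values of the Radon transform (Davison 1981):
$$\|Y_\ell\|_2^2=\binom{D+\ell-1}{\ell}^{-1}\|g_\ell\|_2^2\le(\ell/D)^\ell\|g_\ell\|_2^2.\tag{3}$$

**Degree one.** For a unit vector $v$, the variable $\xi=\sqrt{D+2}\langle v,X\rangle$ has unit variance, and its even moments are at most those of a standard Gaussian. By Jensen's inequality,
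$$s\,\mathbb E[g\xi]\le\ln\mathbb E[ge^{s\xi}]\le a+s^2/2\qquad(s>0).$$
Optimizing over $s$ and $v$ gives $\|g_1\|_2^2\le2a$. Hence $\|Y_1\|_2^2\le2a/D$.

**Degrees up to $L$.** For $\ell\le L$, take $r=2L/\ell\ge2$. Hölder's inequality and Lemma 2 give
$$\|g_\ell\|_2^2=\mathbb E[gg_\ell]\le e^{L/r}r^{\ell/2}\|g_\ell\|_2,$$
so $\|g_\ell\|_2\le(2eL/\ell)^{\ell/2}$. By (3), $\|Y_\ell\|_2\le(3w)^\ell$. Applying Lemma 2 to each factor of $Y_\ell$ gives $\|Y_\ell\|_r\le(3rw)^\ell$ for every $r\ge2$.

Consequently $S=\sum_{\ell=1}^LY_\ell$ satisfies
$$\mathbb ES=0,\qquad\mathbb ES^2\le2a/D+Cw^4,\qquad\|S\|_j\le12jw\quad\Big(1\le j\le\frac1{6w}\Big).$$
With $s=\lceil2q\rceil$ and $c$ small, it follows that
$$\mathbb E(1+|S|)^s\le1+\sum_{j=1}^s(es/j)^j(12jw)^j\le2.$$

For all real $z$,
$$|1+z|^q\le1+qz+\tfrac12q(q-1)z^2+Cq^3|z|^3(1+|z|)^q.$$
For $|z|\le1/2$ this is Taylor's theorem. For $|z|>1/2$ the last term exceeds $(1+|z|)^q+q|z|$. Substitute $z=S$, and bound the last term by Cauchy–Schwarz:
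$$\mathbb E|1+S|^q\le\exp\big(q(q-1)a/D+Cq^3w^3\big).\tag{4}$$

**High degrees.** Let $T=\sum_{\ell>L}Y_\ell$. The binomial coefficient in (3) increases with $\ell$, so $\|T\|_2^2\le w^{2L}\|g\|_2^2\le e^Lw^{2L}$. By Markov's inequality, $G=\{|T|\le w^3\}$ has the stated probability. Since $\|1+S\|_q\ge1$, we have $\|Y\mathbf 1_G\|_q\le(1+w^3)\|1+S\|_q$. Now (4) gives
$$\mathbb E[M^q\mathbf 1_G]\le e^{Cq^3w^3}p^{\,q-q(q-1)/D}.$$
To finish, note that $q-\frac{q(q-1)}D\ge\frac q{1+(q-1)/D}-\frac{q^3}{D^2}$ and $a/D^2\le w^3$. ∎

### Proof of Proposition 1

Orthonormalize the rows of $\mathbf P$ to obtain $\theta_1,\dots,\theta_{d'}$. Let $\mathcal F_j$ be generated by $(\theta_i,\langle\theta_i,X\rangle)_{i\le j}$, and put $M_j=\mathbb E[h(X)\mid\mathcal F_j]$. Then $M_0=p$, $M_{d'}=M$, and $M_j\ge e^{-L}$.

Given $\mathcal F_{j-1}$, the point $X$ is uniform on a ball of dimension $D_j=d-j+1$, and $\theta_j$ is an independent uniform direction parallel to that ball. Set $q_{d'}=q$ and
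$$q_{j-1}=\frac{q_j}{1+(q_j-1)/D_j}\in[1,q].$$
Lemma 3 provides events $G_j\in\mathcal F_j$ with
$$\mathbb E[M_j^{q_j}\mathbf 1_{G_j}\mid\mathcal F_{j-1}]\le e^{Cq^3w^3}M_{j-1}^{q_{j-1}}.$$
For $G=\bigcap_jG_j$, iteration gives $\mathbb E[M^q\mathbf 1_G]\le e^{Cd'q^3w^3}p^{q_0}$.

The recursion can be written as $1-1/q_{j-1}=(1-1/q_j)(1-1/D_j)$. It telescopes to $1-1/q_0=(1-1/q)(1-d'/d)$, which says that $q/q_0=1+(q-1)d'/d$. Finally, for $w\le e^{-3}$,
$$\Pr(G^c)\le e^L\sum_j(L/D_j)^{L-3}\le e^Lw^{2L-10}\sum_{D>L}L^2/D^2\le Le^Lw^L\le e^{-L}.\qquad∎$$

The cube will need the following consequence.

**Lemma 4.** Let $10\le L\le d'$ be an integer, and suppose $\epsilon=CL\sqrt{d'/d}\le1$, with $C$ sufficiently large. If $h:B^d\to[0,1]$ has mean $p$, then for every $\varphi$ with values in $[0,1]$,
$$\mathbb E[h(X)\varphi(\mathbf P,\mathbf PX)]\le e^\epsilon p\,\mathbb E\varphi(\mathbf P,\mathbf PX)+5e^{-L}.$$

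*Proof.* Apply Proposition 1 to $\max(h,e^{-L})$, whose mean $\bar p$ lies in $[e^{-L},p+e^{-L}]$. Take $q=c_1\sqrt{d/d'}$ for a small constant $c_1$. The hypotheses ensure $q\ge1$ and $qw\le c$. By Markov's inequality,
$$\Pr(M>e^\epsilon\bar p,\ G)\le\exp\big(-q\epsilon+q^2Ld'/d+O(d'q^3w^3)\big)=e^{-q\epsilon+O(L)}\le e^{-L}.$$
Outside an event of probability $2e^{-L}$, we therefore have $M\le e^\epsilon p+3e^{-L}$. ∎

## Appendix B: The Trade-off on the Ball

Implied constants in this appendix may depend on $K$. Put $\Lambda=\alpha+\Gamma\le\ln N\le K\alpha$.

Suppose $\rho^2\le b/\ln N$. Then $1-\rho^2\ge1/K$ and $\rho^2\alpha\le(1-\rho^2)b$. Hence
$$\Gamma=2\rho\sqrt{(1-\rho^2)\alpha b}+\rho^2(b-\alpha)\ge\rho\sqrt{(1-\rho^2)\alpha b},$$
and therefore
$$\rho\sqrt{\alpha b},\quad\rho^2\alpha,\quad\rho^2b\quad\text{are all }O(\Gamma).\tag{5}$$

### Proof of Theorem 1, Part 1

If $\rho^2>b/\ln N$, then (1) with $u=0$ bounds the probability by $N\mu(A)\le e^{-\eta\Gamma}$.

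Otherwise, enlarge $A$ to have measure $e^{-a}$, where $a=\Lambda+\eta\Gamma\le2\ln N$. Set
$$L=\lceil2\ln N\rceil,\qquad q=\sqrt{\frac{(1-\rho^2)b}{\rho^2\alpha}}\ge1,\qquad\kappa=1+(q-1)\rho^2.$$
Expanding the product shows that $\kappa(\alpha+b/q)=\Lambda$. In particular, $\kappa\le K$. With $w$ as in Proposition 1,
$$q^2w^2=\frac{bL}{d'\alpha}\to0,\qquad d'q^2w^3=O\big(b\sqrt{\alpha/d}\big)=O\big(\Gamma\sqrt{b/d'}\big)=o(\Gamma).$$

Apply Proposition 1 to $\max(\mathbf 1_A,e^{-L})$, whose mean is at most $2e^{-a}$. Its conditional expectation $\bar M\ge M$ satisfies $\|\bar M\mathbf 1_G\|_q\le s$ for some $s=e^{-a/\kappa+o(\Gamma)}$. Put $u=e^{b/q}s$. Then
$$nu=e^{-\eta\Gamma/\kappa+o(\Gamma)}\to0.$$
Since $(M-u)_+\le u^{1-q}\bar M^q\mathbf 1_G+\mathbf 1_{G^c}$, inequality (1) gives
$$\Pr(\text{hit }A)\le nu+Nu^{1-q}s^q+Ne^{-L}\le2nu+1/N\to0.\qquad∎$$

### Proof of Theorem 1, Part 2

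We may assume $\eta\le1/K$. We may also assume $\rho^2\le b/\ln N$: otherwise keep only $\lfloor db/\ln N\rfloor$ rows, which preserves the hypotheses and changes $\Gamma$ by a factor $1+o(1)$.

**Cap estimates.** Let $Q(t)=\mu\{x_1\ge t\}$. The density of $x_1$ is of order $\sqrt d\,(1-t^2)^{(d-1)/2}$. Integrating it over $[t,t+d^{-1/2}]$, and using the subgaussian upper bound, shows that
$$Q(t)=e^{-a},\quad a\to\infty,\quad a=o(d)\quad\Longrightarrow\quad dt^2=(2+o(1))a.\tag{6}$$
The density is log-concave, with logarithmic derivative at most $-(d-1)t$ for $t\ge0$. Hence $(\ln Q)'(t)\le-(d-1)t$, and
$$Q(s)\ge Q(t)\,e^{(d-1)(t^2-s^2)/2}\qquad(0\le s\le t<1).\tag{7}$$

**The optimizer.** Evaluate the first $d+1$ candidates. Almost surely they determine the unit gradient direction $v$ of $f$. Write the orthogonal projection of $v$ onto the row space of $\mathbf P$ as $\hat\rho\,\hat v$, with $\|\hat v\|=1$. From then on, accept $x$ exactly when $\langle\hat v,x\rangle\ge t_0$, where $Q(t_0)=n/N$. This test depends on $x$ only through $\mathbf Px$.

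With probability tending to one, at least $n/4$ further evaluations occur. Also $\hat\rho^2$ has a $\mathrm{Beta}(d'/2,(d-d')/2)$ law and $d'\to\infty$. We may therefore condition on a matrix $\mathbf P$ with $\hat\rho=(1+o(1))\rho$.

**The gain per evaluation.** Put $a=\Lambda-\eta\Gamma$, and let $A=\{\langle v,x\rangle\ge t_1\}$ with $Q(t_1)=e^{-a}$. By (6), $dt_0^2\sim2b$ and $dt_1^2\sim2a$. In particular, $t_0<\hat\rho$ eventually.

Given $\langle v,X\rangle=t$, we have
$$\langle\hat v,X\rangle=\hat\rho t+\sqrt{(1-\hat\rho^2)(1-t^2)}\;y,$$
where $y$ is a coordinate of a uniform point of $B^{d-1}$. For $s\ge0$ we have $\Pr(y\ge s)\ge Q(s)$, because a coordinate in $B^d$ is a random contraction of $y$. The function $(t_0-\hat\rho t)/\sqrt{1-t^2}$ is decreasing, because $t_0<\hat\rho$. Thus a uniform point of $A$ is accepted with probability at least $Q(s)$, where
$$s=\frac{|t_0-\hat\rho t_1|}{\sqrt{(1-\hat\rho^2)(1-t_1^2)}}.$$

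Since $\hat\rho t_1=O(t_0)$,
$$t_0^2-s^2=\frac{2\hat\rho t_0t_1-\hat\rho^2(t_0^2+t_1^2)}{1-\hat\rho^2}+O(t_0^2t_1^2).$$
After multiplication by $d$, each term of the fraction is $O(\Gamma)$ by (5), and the error is $O(\alpha b/d)=o(\Gamma)$. Therefore $(d-1)(t_0^2-s^2)/2=H+o(\Gamma)$, where
$$H=\frac{2\rho\sqrt{ab}-\rho^2(a+b)}{1-\rho^2}=a-\frac{(\sqrt a-\rho\sqrt b)^2}{1-\rho^2}.$$

We have $\sqrt\Lambda-\rho\sqrt b=\sqrt{(1-\rho^2)\alpha}$ and $\sqrt\Lambda-\sqrt a\le\eta\sqrt\Lambda\le\sqrt{\alpha/K}$. Together these give $\sqrt a\ge\rho\sqrt b$, and then
$$\alpha+H-a=\frac{(\sqrt\Lambda-\sqrt a)(\sqrt\Lambda+\sqrt a-2\rho\sqrt b)}{1-\rho^2}\ge\frac{\eta\Gamma}{2\sqrt K}.$$
As $a\ge\alpha$, this also shows that $s<t_0$ eventually.

By (7), an accepted candidate lies in $A$ with probability
$$\pi\ge e^{-a}Q(s)/Q(t_0)\ge e^{H-a-o(\Gamma)}.$$
Thus $n\pi\to\infty$. The accepted candidates are independent given $\mathbf P$, so one of them lies in $A$ with probability tending to one. ∎

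## Appendix C: The Cube

### Proof of Theorem 2

Put $L=10+\lceil2\ln(Nd)\rceil$ and $\delta=e^{-L}$. By adding rows to $\mathbf P$, assume $d'\ge L$. Set $\epsilon=\sqrt{d'L^3/d}$. We may assume $\epsilon\le c$, since otherwise the bound is trivial.

Split the coordinates into two blocks of size at least $d/3$, and write $X=(U,V)$.

**Claim.** For every $h:\mathcal X\to[0,1]$ there is a $[0,1]$-valued function $h_1$ of $U$ alone, with $|\mathbb Eh_1-\mathbb Eh|\le\delta$, such that every $[0,1]$-valued $\varphi$ satisfies
$$\mathbb E[h(X)\varphi(\mathbf P,\mathbf PX)]\le e^{C\epsilon}\,\mathbb E[h_1(U)\varphi(\mathbf P,\mathbf PX)]+C\delta.\tag{8}$$
If $h$ depends only on $V$, then $h_1\equiv\mathbb Eh$.

Apply the claim to $\mathbf 1_A$, and then to $h_1$ with the blocks exchanged. This gives $\mathbb E[M\varphi]\le e^{C\epsilon}\mu(A)\,\mathbb E\varphi+C\delta$. Choosing $\varphi=\mathbf 1\{M>e^{C\epsilon}\mu(A)\}$ and using (2) proves the theorem. It remains to prove the claim.

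**Step 1: a mixture of balls.** Let $\sigma^2=1/(24L)$. Let $\psi$ be the density of the sum of a uniform variable on $[-\frac12,\frac12]$ and an independent $\mathcal N(0,\sigma^2)$ variable. Then $\psi\le1$, and its mass outside $[-1,1]$ is some $\zeta\le2e^{-3L}$.

Consider the equal mixture of $\psi$ and the density $(1-\psi)\mathbf 1_{[-1,1]}/(1+\zeta)$. It is at least $1/(2+2\zeta)$ on $[-1,1]$, so it is within $\zeta$ of the uniform law in total variation. Draw each coordinate of $\tilde U$ independently from this mixture. We can couple $\tilde U$ with $U$, independently of $(V,\mathbf P)$, so that $\Pr(\tilde U\ne U)\le d\zeta\le\delta$. Extend $h$ outside the cube by clipping coordinates.

Let $J$ be the set of coordinates drawn from $\psi$. A standard Gaussian vector in $\mathbb R^J$ can be written as $Ry$, where $y$ is uniform on the unit ball of $\mathbb R^J$ and $R^2\sim\chi^2_{|J|+2}$ is independent of $y$. Thus
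$$\tilde U=z+\sigma Ry,$$
where $y$ is uniform on that ball given $Z=(J,z,R)$.

Except with probability $Ce^{-cd}\le C\delta$, we have $|J|\ge d/8$ and $R^2\ge d/16$. Fix such a $Z$, and define
$$h_Z(v)=\mathbb E_y\,h(z+\sigma Ry,v),\qquad\Phi(v)=\mathbb E_{\mathbf P,y}\,\varphi\big(\mathbf P,\mathbf P(z+\sigma Ry,v)\big).$$

**Step 2: averaging over the ball.** Condition also on $V$ and on the columns of $\mathbf P$ outside $J$. Then $\varphi$ is a function of $(\mathbf P_J,\mathbf P_Jy)$, where $\mathbf P_J$ consists of the remaining columns. Apply Lemma 4 in dimension $|J|$, and average over the other columns:
$$\mathbb E\big[h(\tilde U,V)\,\varphi(\mathbf P,\mathbf P(\tilde U,V))\mid Z,V\big]\le e^{C\epsilon}h_Z(V)\Phi(V)+5\delta.\tag{9}$$

**Step 3: the ball masks the second block.** This step adapts the analysis of the Gaussian mechanism in differential privacy (Dwork and Roth 2014).

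The law of $V$ is a 1-Lipschitz image of a standard Gaussian. By Gaussian concentration, there is $r=C\sqrt L$ such that every set of measure at least $\delta$ has an $r$-neighborhood of measure at least $1-\delta$. We show that
$$\|v-v'\|\le r\quad\Longrightarrow\quad\Phi(v)\le e^{C\epsilon}\Phi(v')+C\delta.\tag{10}$$

Fix $v,v'$. Since $L\le d'\le cd$, standard Gaussian estimates give the following, except with probability $C\delta$:

- $\|\mathbf P(0,v-v')\|\le3r\sqrt{d'}$;
- all $d'$ singular values of $\mathbf P_J$ are at least $c\sqrt d$.

For such a $\mathbf P$, there is a vector $\omega$ in the row space $E$ of $\mathbf P_J$ with
$$\mathbf P(0,v-v')=\sigma R\,\mathbf P_J\omega,\qquad\|\omega\|\le CL\sqrt{d'}/d\le1/4.$$
Changing $v'$ to $v$ therefore has the same effect on $\varphi$ as adding $\omega$ to the projection $s$ of $y$ onto $E$.

The density of $s$ is $\pi(s)\propto(1-\|s\|^2)^{(|J|-d')/2}$. Except with probability $C\delta$, we have $\|s\|\le1/2$ and $|\langle s,\omega\rangle|\le C\|\omega\|\sqrt{L/d}$. For such $s$,
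$$\ln\frac{\pi(s)}{\pi(s+\omega)}\le Cd\big(|\langle s,\omega\rangle|+\|\omega\|^2\big)\le C\epsilon.$$
Hence $\int F(s+\omega)\pi(s)\,ds\le e^{C\epsilon}\int F(s)\pi(s)\,ds+C\delta$ for every $F$ with values in $[0,1]$. Averaging over $\mathbf P$ proves (10).

Choose $t\in[0,1]$ with $\Pr(\Phi(V)\le t)\ge\delta$ and $\Pr(\Phi(V)\ge t)\ge1-\delta$. Then $t\le\mathbb E_V\Phi+\delta$. By (10) and the choice of $r$, we have $\Phi(V)\le e^{C\epsilon}t+C\delta$ with probability at least $1-\delta$. Writing $\bar h(Z)=\mathbb E_Vh_Z(V)$, we obtain
$$\mathbb E_V[h_Z(V)\Phi(V)]\le e^{C\epsilon}\,\bar h(Z)\,\mathbb E_V\Phi+C\delta.\tag{11}$$

**Step 4: conclusion.** Combine (9) and (11), average over $Z$, and replace $\tilde U$ by $U$ at a cost of $C\delta$. This gives (8) with $\bar h(Z)$ in place of $h_1(U)$. Since $(Z,U)$ is independent of $(V,\mathbf P)$, we may take $h_1(U)=\mathbb E[\bar h(Z)\mid U]$. Its mean is $\mathbb Eh(\tilde U,V)$, which is within $\delta$ of $\mathbb Eh$. If $h$ depends only on $V$, then $\bar h\equiv\mathbb Eh$. ∎

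### Proof of Corollary 1

We may assume that $d$ is large and $d'<d$. Put $N=(nd)^{10}$ and $s=N^{-4}d^{-3}$. In the normalization of ECPv2, $\|\mathbf Px\|^2/\|x\|^2$ has the law of $\chi^2_{d'}/d'$. Two independent candidates therefore satisfy
$$\Pr\big(\|\mathbf P(X-X')\|\le s\operatorname{diam}\mathcal X\big)\le\Pr(\chi^2_{d'}\le sd')+\Pr\big(\|X-X'\|\le2\sqrt{sd}\big)\le4\sqrt{sd}.$$
So, except with probability $2/d$, all pairs among the first $N$ candidates have projected distance greater than $s\operatorname{diam}\mathcal X$.

Each round of ECPv2 starts with a slope at least the observed range of $f$ divided by $\operatorname{diam}\mathcal X$. On the event above, a candidate is accepted once the slope has grown by a factor $1/s$. This takes $O(nd\ln(nd))$ growth steps. The stored rejection counter increases by at most the patience constant per round, so each growth step takes $O(n)$ candidates.

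The run thus ends within $O(n^3d\ln(nd))<N$ candidates. Apply Theorem 2 to the run capped at $N$, and add $2/d$. ∎

### Proof of Proposition 2

Let $v=(1,\dots,1)/\sqrt d$. Use the optimizer of Appendix B, choosing $t_0$ so that the acceptance probability on the cube is $1/\lambda$. Chebyshev's inequality gives $t_0\le\sqrt\lambda$. With probability tending to one, $(1-o(1))n$ evaluations follow the initial $d+1$.

Let $A=\{\langle v,x\rangle\ge t_1\}$ have measure $y/N$. Split the coordinates into $j=\lfloor\log_4(N/y)\rfloor$ blocks of size at least $d/(2j)$. A standardized block sum is symmetric and log-concave, so its density is at most $1$. It therefore exceeds $1/4$ with probability at least $1/4$. All blocks do so with probability at least $4^{-j}\ge y/N$, which shows that $t_1\ge c\sqrt j$.

Write $\hat v=\hat\rho v+\sqrt{1-\hat\rho^2}\,v'$. By symmetry, $v'$ is uniform on the unit sphere of $v^\perp$, so $\mathbb E\langle v',x\rangle^2\le2$ for every $x$ in the cube. The hypotheses give $\hat\rho t_1\to\infty$ in probability. Hence the accepted fraction of $A$ tends to $1$ in probability. Given $\mathbf P$, the later evaluations are independent, and each lies in $A$ with probability $(1-o(1))y/n$. ∎

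## Appendix D: Remaining Proofs

### Proof of Lemma 1

Let $t_s$ count the evaluations among the first $s$ candidates, and let $I_s$ indicate that none of them lies in $A$. Put $W_s=I_s(1-u)^{n-t_s}$, with $0^0=1$.

Given the past, $\mathbf P$, $\mathbf PX_s$ and the decision, the probability that $X_s\in A$ is a variable $M_s$ distributed as $M$. If $X_s$ is not evaluated, then $W_s=W_{s-1}$. If it is evaluated, the conditional mean of $W_s-W_{s-1}$ is
$$I_{s-1}(1-u)^{n-t_{s-1}-1}(u-M_s)\ge-(M_s-u)_+.$$
Summing over $s$ gives $\mathbb EI_N\ge\mathbb EW_N\ge(1-u)^n-N\,\mathbb E(M-u)_+$, which is (1).

For (2), take $u=\min(1,(1+\epsilon)p)$, and use $(1-p)^n-(1-u)^n\le\epsilon np(1-p)^{n-1}\le\epsilon$. ∎

### Proof of Theorem 3

**Lemma 5 (Eldan and Klartag 2008, Theorem 1).** There are universal $C,c_1,c_2,c_3,c_4>0$ with the following property. Let $X\in\mathbb R^d$ have a log-concave density, mean zero and identity covariance. Let $E$ be a uniformly random subspace of dimension $\ell\le d^{c_1}$. With probability at least $1-C\exp(-d^{c_2})$, the density of the projection of $X$ onto $E$ is within a factor $1\pm Cd^{-c_3}$ of the standard Gaussian density at all points of norm at most $d^{c_4}$.

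Translate and rescale so that $\mu$ has mean zero and identity covariance. Take $c$ sufficiently small and, without loss of generality, $d$ sufficiently large. Put
$$s=d^c,\qquad\epsilon=1/s,\qquad r=\lceil s^3\rceil.$$
Let $\mu(A)=p$. If $p<e^{-2s}$, the hitting probability is at most $Np\le e^{-s}$. So assume $p\ge e^{-2s}$.

Let $\Theta$ be $\mathbf P$ with its rows orthonormalized, and write $M=M(\Theta,\Theta X)$. Define
$$B_\Theta=\{z:\|z\|\le s^2,\ M(\Theta,z)>(1+\epsilon)p\},\qquad H(x)=\Pr_\Theta(\Theta x\in B_\Theta),\qquad\beta=\int H\,d\mu.$$
We claim that $\beta<e^{-3s}$. Suppose not. By the definition of $M$,
$$\int_AH\,d\mu=\mathbb E\big[M\,\mathbf 1\{\Theta X\in B_\Theta\}\big]\ge(1+\epsilon)p\beta.\tag{12}$$

Take independent copies $\Theta_1,\dots,\Theta_r$. Then
$$\int H^r\,d\mu=\mathbb E\,\mu\{x:\Theta_ix\in B_{\Theta_i}\text{ for all }i\}.$$
Stack the copies into a matrix $W$, whose row space is uniformly distributed, and put $\Sigma=WW^\top$. Consider the event on which both of the following hold:

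- The conclusion of Lemma 5 holds for the row spaces of $W$ and of every $\Theta_i$.
- All off-diagonal entries of $\Sigma$ are at most $d^{-1/4}$ in absolute value.

Its complement has probability at most
$$C(r+1)e^{-d^{c_2}}+2(rd')^2e^{-\sqrt d/2}\le e^{-3sr}\le\beta^r.$$

On this event, $\|\Sigma-I\|\le\kappa:=rd'd^{-1/4}$. Consider points $z$ with $\|z\|^2\le rs^4$. By Lemma 5, the density of $WX$ at $z$ is at most twice the $\mathcal N(0,\Sigma)$ density. The ratio of the latter to the standard Gaussian density is at most $(1-\kappa)^{-rd'/2}e^{\kappa rs^4/2}\le2$. Writing $\gamma$ for the standard Gaussian measure, and applying Lemma 5 to each $\Theta_i$, we obtain
$$\mu\{x:\Theta_ix\in B_{\Theta_i}\text{ for all }i\}\le4\prod_i\gamma(B_{\Theta_i})\le4(1+\epsilon/4)^r\prod_i\mu\{x:\Theta_ix\in B_{\Theta_i}\}.$$

The factors on the right are independent, each with mean $\beta$. Hence $\int H^r\,d\mu\le5(1+\epsilon/4)^r\beta^r$. Hölder's inequality in (12) now gives
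$$1+\epsilon\le(5/p)^{1/r}(1+\epsilon/4)\le e^{3/s^2}(1+\epsilon/4),$$
which is false for large $s$. This proves the claim.

A centered log-concave variable $\xi$ of unit variance satisfies $\Pr(|\xi|>t)\le e^{1-t}$. Applying this to each coordinate gives $\Pr(\|\Theta X\|>s^2)\le s\,e^{1-s^{3/2}}\le e^{-3s}$. Therefore $\mathbb E(M-(1+\epsilon)p)_+\le2e^{-3s}$. By (2), the advantage is at most $1/s+2e^{-2s}\le Cd^{-c}$. ∎
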